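\documentclass[11pt]{article}

\usepackage{times,fullpage}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\p}[1]{\left(#1\right)}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\ind}[1]{\mathbf{1}\left\{#1\right\}}
\newcommand{\secref}[1]{Sec.~\ref{#1}}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
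\newcommand{\thmref}[1]{Thm.~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}

\begin{document}

\title{A Simple Proof that Ball Indicators are Hard\\ for 2-Layer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Safran and Shamir proved that, under a suitable distribution on $\reals^d$, a
2-layer network needs width exponential in $d$ to approximate the indicator of
a ball or an ellipsoid with squared error below $c/d^4$. Their proof is a
reduction to the Fourier-analytic lower bound of Eldan and Shamir. We give a
short direct proof, which averages over two-dimensional discs and needs only
basic integration theory. It also replaces $c/d^4$ by a constant. We then give
an independent short proof for one fixed, compactly supported distribution,
under which small 3-layer networks do succeed. Neither proof restricts the
weights.
\end{abstract}

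\section{Introduction}

A basic way to understand the role of depth in neural networks is to identify
simple functions that shallow networks cannot approximate. The indicator of a
Euclidean ball is one of the simplest. The main theorem of
\citet{safran2017depth} states that, for some continuous distribution on
$\reals^d$, every 2-layer network of width up to $\exp(\Omega(d))$ has squared
error $\Omega(1/d^4)$ on this function. The weights are arbitrary, and the
activation function is nearly so.

The statement is elementary, but its proof rests on the depth separation of
\citet{eldan2016power}. That result uses Fourier transforms of tempered
distributions, estimates for Bessel functions of large order, volume bounds for
tubes in high dimension, and a randomly signed sum of $\Theta(d^2)$ thin shells.
In this paper we remove all of these ingredients:
\begin{itemize}
\item We prove the theorem from first principles, using Fubini's theorem, the
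Cauchy--Schwarz inequality and dominated convergence. In fact, for every
$d\ge3$ and \emph{every} width $N$, we construct a distribution under which all
2-layer networks of width $N$ have error at least $1/10$. The complete proof is
in \secref{sec:indicators}.
\item That distribution puts half of its mass extremely close to the boundary
of the ball. The theorem permits this, but for comparing depth 2 with depth 3
one wants a distribution that is more spread out. We therefore give a second
proof, using textbook facts on spherical harmonics. For a fixed distribution,
it yields error $\Omega(1/d)$ up to width $2^{d-3}$, whereas 3-layer networks
reach error $\epsilon$ with width $\mathrm{poly}(d,1/\epsilon)$
(\secref{sec:fixed}).
\end{itemize}
Either proof alone gives the theorem. We do not address the results of
\citet{safran2017depth} on $L_1$ radial functions and on $C^2$ functions.

\subsubsection*{Related Work}

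The closest follow-up to \citet{safran2017depth} is
\citet{safran2022optimization}, which gives two lower bounds for ball
indicators. The first allows arbitrary weights, and again obtains error
$\Omega(1/d^4)$ by reduction to \citet{eldan2016power}. The second builds on
the spherical harmonics method of \citet{daniely2017depth} and, like that
method, needs a bound on the weights. \secref{sec:fixed} takes from these two
papers the idea of viewing a ball indicator as a function of the inner product
of two random unit vectors, and of expanding it in harmonics. What we add there
is a choice of test functions that makes the weights irrelevant.

Lower bounds with arbitrary weights are also known for other targets.
\citet{venturi2022depth} extend the Fourier method to non-radial functions.
\citet{safran2026every} obtains a depth hierarchy for ReLU networks, using
distributions that, like our first one, involve widely different scales.
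\citet{zhu2026depth} treat an oscillating function on a cube through a matrix
to which each neuron contributes rank at most one; the dimension count in our
second proof is similar in spirit. \citet{bortolotto2026depth} treat radial
functions under the Gaussian measure with bounded weights. According to
\citet{zhu2026depth}, this restriction was later removed in a research note
\citep{sota2026sums}, which we have not seen.

Two ideas that we use are classical in the theory of ridge functions (see
\citealp{pinkus2015ridge}). One is that a sum of $N$ ridge functions is
annihilated by a product of $N$ directional derivatives or differences
\citep{diaconis1984nonlinear}. Our first proof uses an averaged form of this
identity, where \citet{eldan2016power} use the fact that such a sum has its
Fourier transform supported on lines. The other is to test the sum against
homogeneous polynomials that vanish at its directions, as in the density
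theorems of Vostrecov and Kreines and of \citet{lin1993fundamentality}.

\section{Preliminaries}\label{sec:prelim}

Vectors are written in bold, $\norm{\cdot}$ is the Euclidean norm, and $\Sph$
is the unit sphere in $\reals^d$. Unless a domain is indicated, integrals and
the norms $\norm{\cdot}_{L_1},\norm{\cdot}_{L_2}$ are taken over $\reals^d$,
with respect to Lebesgue measure.

\textbf{Neural Networks.} A 2-layer network of width $N$ with activation
$\sigma$ computes
\[
\bx\mapsto\sum_{i=1}^N v_i\,\sigma(\inner{\bw_i,\bx}+b_i),
\]
with arbitrary real parameters. \citet{eldan2016power} make two assumptions on
$\sigma$. Assumption 1 is that every $L$-Lipschitz function on $\reals$ which
is constant outside $[-R,R]$ is uniformly within $\tau$ of a constant plus a
linear combination of at most $c_\sigma RL/\tau$ neurons, for every $\tau>0$.
Assumption 2 is that $\sigma$ is measurable and bounded in absolute value by a
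polynomial. Our lower bounds use only Assumption 2.

\textbf{Approximation error.} A distribution is \emph{continuous} if it has a
density $\gamma$. The error of $g$ as an approximation of $f$ is then
$\int(f-g)^2\gamma$.

\textbf{Ridge functions.} Let $\Rcal_N$ be the class of sums
\begin{equation}\label{eq:ridge}
g=\sum_{i=1}^N g_i,\qquad g_i(\bx)=h_i(\inner{\bw_i,\bx}),\qquad \bw_i\in\Sph,
\end{equation}
where each $h_i:\reals\to\reals$ is Borel measurable and bounded on bounded
sets. This class is closed under adding constants and under affine changes of
the input. Under Assumption 2, a 2-layer network of width at most $N$ agrees
almost everywhere with a member of $\Rcal_N$. It therefore suffices to prove
lower bounds for $\Rcal_N$.

\section{Indicators of Balls and Ellipsoids}\label{sec:indicators}

Our goal is the following result, which is Theorem 1 of
\citet{safran2017depth}.

\begin{theorem}[Safran and Shamir]\label{thm:ss}
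There are universal constants $c_1,c_2,c_3,c_4>0$ with the following property.
Let $\sigma$ satisfy Assumptions 1 and 2, let $d>c_1$, and let
$f(\bx)=\ind{\norm{A\bx+\bb}\le r}$, where $A\in\reals^{d\times d}$ is
non-singular, $\bb\in\reals^d$ and $r>0$. Then there is a continuous
distribution $\gamma$ on $\reals^d$ under which every 2-layer network $g$ of
width at most $c_3\exp(c_4d)$ satisfies $\int(f-g)^2\gamma\ge c_2/d^4$.
\end{theorem}

We prove a stronger statement.

\begin{theorem}[Inapproximability at any given width]\label{thm:main}
Let $d\ge3$, $N\ge1$ and $f(\bx)=\ind{\norm{\bx}\le1}$. There is a probability
density $\gamma$ on $\reals^d$, which is moreover a continuous function, such
that
\[
\int(f-g)^2\gamma~\ge~\frac1{10}\qquad\text{for all }g\in\Rcal_N.
\]
\end{theorem}

To deduce \thmref{thm:ss}, take $N=\lfloor e^d\rfloor$ and change variables as
in the original paper. The map $\bx\mapsto(A\bx+\bb)/r$ carries the ellipsoid
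to the unit ball and preserves $\Rcal_N$. Hence the density
$r^{-d}\abs{\det A}\,\gamma((A\bx+\bb)/r)$ works, with $c_1=2$, $c_2=1/10$ and
$c_3=c_4=1$.

The idea behind \thmref{thm:main} is to compare the mean of a function just
inside the unit sphere with its mean just outside. For $f$, these differ by
$1$. A neuron, however, is unchanged when we average it over discs
perpendicular to its weight vector. Consequently a network is a signed sum of
averaged copies of itself, and averaging erases the difference between the two
means. The only thing we need to know about the network is a bound on its $L_2$
norm on a large ball, and we enforce one by mixing a Gaussian into $\gamma$.

We now set this up. Let $\phi(s)=\sin(\pi s)$ for $\abs{s}\le1$, and
$\phi(s)=0$ otherwise. For $\delta\in(0,1)$, the two means are compared by the
test function
\[
\psi_\delta(\bx)=\frac1\delta\,\phi\p{\frac{1-\norm{\bx}^2}{\delta}}.
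\]
It is continuous, vanishes for $\norm{\bx}\ge2$, and is non-negative inside the
unit ball and non-positive outside it. Writing $\omega$ for the area of $\Sph$
and using polar coordinates, we have
\begin{equation}\label{eq:psi}
\p{f-\tfrac12}\psi_\delta=\tfrac12\abs{\psi_\delta},\qquad
\norm{\psi_\delta}_{L_1}
=\frac\omega2\int_{-1}^1\abs{\phi(s)}(1-\delta s)^{d/2-1}ds
~\ge~\frac\omega\pi,
\end{equation}
where the inequality keeps only $s\le0$.

For a two-dimensional subspace $E\subset\reals^d$, let
\[
T_Eu(\bx)=\E\,[u(\bx+\bv)],\qquad \bv\text{ uniform on the unit disc of }E.
\]
This is convolution with a symmetric probability measure, and it acts on
locally bounded Borel functions. By Fubini's theorem, any two such operators
commute, and $\int u\,(T_Eu')=\int(T_Eu)\,u'$ when $u'$ has bounded support.
Also, $T_E$ does not increase the $L_2$ norm, and it increases the radius of
the support by at most $1$.

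\begin{lemma}\label{lem:smooth}
The number $\eta_\delta=\norm{T_E\psi_\delta}_{L_2}$ does not depend on $E$,
and $\eta_\delta\to0$ as $\delta\to0$.
\end{lemma}

\begin{proof}
The first claim holds because $\psi_\delta$ is radial. So let $E$ be the plane
of the first two coordinates, and write
$\bx=(\by,\bz)\in\reals^2\times\reals^{d-2}$. For $t>0$, consider the circle of
radius $\sqrt t$ about the origin of $\reals^2$, and let $\theta_{\by}(t)$ be
the fraction of it that lies in the unit disc about $\by$. Put
$\theta_{\by}(t)=0$ for $t\le0$. Polar coordinates in the plane give
\[
T_E\psi_\delta(\by,\bz)
=\int_{\reals}\frac1\delta\,\phi\p{\frac{1-\norm{\bz}^2-t}{\delta}}
\theta_{\by}(t)\,dt
=\int_{-1}^1\phi(s)\,\theta_{\by}\p{1-\norm{\bz}^2-\delta s}ds.
\]
If $\by\ne0$, then $\theta_{\by}$ is continuous away from $0$. Indeed, for
$t>0$ it is the probability that a uniform angle $\alpha$ satisfies
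$\cos\alpha\ge(t+\norm{\by}^2-1)/(2\sqrt t\norm{\by})$. Hence, whenever
$\by\neq0$ and $\norm{\bz}\ne1$, the last integral tends to
$\theta_{\by}(1-\norm{\bz}^2)\int_{-1}^1\phi=0$. Thus $T_E\psi_\delta\to0$
almost everywhere. These functions are bounded by $2$ and vanish for
$\norm{\bx}\ge3$, so dominated convergence gives $\eta_\delta\to0$.
\end{proof}

\begin{lemma}\label{lem:corr}
Let $B$ be the ball of radius $N+2$ about the origin. Every $g\in\Rcal_N$
satisfies
\[
\abs{\int g\,\psi_\delta}~\le~2^N\eta_\delta\norm{g}_{L_2(B)}.
\]
\end{lemma}

\begin{proof}
Write $g$ as in \eqref{eq:ridge}. Since $d\ge3$, there is a plane $E_i$
orthogonal to $\bw_i$, and $T_i=T_{E_i}$ satisfies $T_ig_i=g_i$. The $T_i$
commute, so the operator $P=(I-T_1)\cdots(I-T_N)$ annihilates every $g_i$.
Therefore $\int g\,(P\psi_\delta)=\int(Pg)\,\psi_\delta=0$, that is,
\[
\int g\,\psi_\delta=\int g\,(\psi_\delta-P\psi_\delta).
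\]
Expanding the product shows that $\psi_\delta-P\psi_\delta$ is a signed sum of
$2^N-1$ functions $T_{i_1}\cdots T_{i_k}\psi_\delta$ with $1\le k\le N$. Each
of them vanishes outside $B$ and has $L_2$ norm at most
$\norm{T_{i_k}\psi_\delta}_{L_2}=\eta_\delta$. The claim follows from the
Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of \thmref{thm:main}]
Let $\rho$ be the standard Gaussian density on $\reals^d$, and let
\[
C=\sqrt{2/\textstyle\min_B\rho}+\sqrt{\mathrm{vol}(B)},
\]
which depends only on $d$ and $N$. By \lemref{lem:smooth} and \eqref{eq:psi},
we can fix $\delta$ so small that $m=\norm{\psi_\delta}_{L_1}$ satisfies
$2^N\eta_\delta C\le m/20$. Define
\[
\gamma=\frac{\abs{\psi_\delta}}{2m}+\frac\rho2.
\]
Let $g\in\Rcal_N$ have error $\Ecal=\int(f-g)^2\gamma$. We may assume
$\Ecal\le1$. Since $\gamma\ge\rho/2$,
\[
\norm{g-\tfrac12}_{L_2(B)}
\le\norm{g-f}_{L_2(B)}+\norm{f-\tfrac12}_{L_2(B)}\le C.
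\]
Now \eqref{eq:psi} gives
\[
\frac12
~=~\frac1m\int(f-g)\,\psi_\delta+\frac1m\int\p{g-\tfrac12}\psi_\delta
~\le~\sqrt{2\Ecal}+\frac1{20}.
\]
Here the first term is bounded by Cauchy--Schwarz, as $\abs{\psi_\delta}/m$ is
a probability density that is at most $2\gamma$. The second is bounded by
\lemref{lem:corr}, applied to $g-\frac12\in\Rcal_N$. Hence
$\Ecal\ge\frac12\p{\frac9{20}}^2>\frac1{10}$.
\end{proof}

By giving the Gaussian a smaller weight and decreasing $\delta$, the same proof
replaces $1/10$ by any constant below $1/4$. No constant above $1/4$ is
possible, since $g\equiv1/2$ has error $1/4$ under every distribution.

\section{A Fixed Distribution; Separation from 3-Layer Networks}\label{sec:fixed}

The proof above gives no polynomial bound on $1/\delta$, so we do not claim
that small 3-layer networks approximate $f$ under that distribution. In this
section we recover the separation between the two depths.

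Let $\bu,\bv$ be independent and uniform on $\Sph$, and let $\mu$ be the law of
$\bx=(\bu+\bv)/\sqrt2$. Then $\norm{\bx}^2=1+\inner{\bu,\bv}$, so the indicator
of the unit ball becomes
\begin{equation}\label{eq:hemi}
f(\bx)=\ind{\inner{\bu,\bv}\le0}.
\end{equation}
The distribution $\mu$ is continuous, because it is rotation invariant and
$\norm{\bx}$ has a density.

\begin{theorem}[Inapproximability under a fixed distribution]\label{thm:fixed}
Let $d\ge3$, $N\le2^{d-3}$ and $f(\bx)=\ind{\norm{\bx}\le1}$. Every
$g\in\Rcal_N$ satisfies
\[
\E_{\bx\sim\mu}\left[(f(\bx)-g(\bx))^2\right]~\ge~\frac1{160\,d}.
\]
\end{theorem}

This also implies \thmref{thm:ss}, by the same change of variables. To see why
it holds, fix $\bv$ and regard the network as a function of $\bu$. Whatever
$\bv$ is, this function is a sum of ridge functions in the same $N$ directions,
so it is orthogonal to every spherical harmonic that vanishes at those
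directions. These are only $N$ linear conditions on a space of exponential
dimension, so the network misses most of the high-degree part of $f$. The
formal proof is in \secref{sec:proofs}.

For the upper bound, we apply the 3-layer construction of
\citet{eldan2016power} and \citet{safran2017depth} to $\mu$. Let $\sigma$
satisfy Assumption 1, and let $\tau\in(0,1)$. By approximating each
$\min\{x_j^2,4\}$ within $\tau/d$, a first layer of $\Ocal(c_\sigma d^2/\tau)$
neurons computes $\norm{\bx}^2-1$ within $\tau$ on the support of $\mu$. A
second layer of $\Ocal(c_\sigma/\tau)$ neurons then applies, within $\tau$, the
ramp that falls from $1$ to $0$ on $[-\tau,\tau]$. The output is always within
$2$ of $f$, and it is within $\tau$ of $f$ unless
$\abs{\inner{\bu,\bv}}\le2\tau$. Since the density of $\inner{\bu,\bv}$ is
$\Ocal(\sqrt d)$, the error is $\Ocal(\tau\sqrt d)$. Thus width
$\Ocal(c_\sigma d^{5/2}/\epsilon)$ suffices for error $\epsilon$ under $\mu$.

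\section{Proof of \thmref{thm:fixed}}\label{sec:proofs}

\subsection{Standard Tools}

Let $\Hcal_\ell$ be the space of real homogeneous harmonic polynomials of
degree $\ell\ge1$ on $\reals^d$, with the inner product
$\E_{\bu}[p(\bu)q(\bu)]$. We use the following facts
\citep[Chapter 2]{atkinson2012spherical}:
\begin{itemize}
\item The spaces $\Hcal_\ell$ are mutually orthogonal, and
$D_\ell=\dim\Hcal_\ell=\binom{d+\ell-2}{\ell}+\binom{d+\ell-3}{\ell-1}$.
\item (Funk--Hecke) For every bounded Borel function $h$ on $[-1,1]$, there is
a number $\lambda_\ell(h)$ such that
\begin{equation}\label{eq:fh}
\E_{\bu}\left[h(\inner{\bw,\bu})\,p(\bu)\right]=\lambda_\ell(h)\,p(\bw)
\qquad\text{for all }p\in\Hcal_\ell,\ \bw\in\Sph.
\end{equation}
\end{itemize}
We write $\lambda_\ell$ for this number when $h(t)=\ind{t\le0}$.

\subsection{The Lower Bound}

\begin{lemma}\label{lem:coef}
If $\ell=2k-1$ and $k\ge d\ge3$, then $D_\ell\ge2^{d-2}$ and
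$\lambda_\ell^2D_\ell\ge1/(8\pi^2k^2)$.
\end{lemma}

\begin{proof}
Let $a_j=(d-2+j)/j$. This sequence is decreasing and greater than $1$, with
$a_{d-2}=2$. Hence
\[
D_\ell\ge\binom{d+\ell-2}{\ell}=a_1a_2\cdots a_{2k-1}\ge2^{d-2}.
\]
Next, apply \eqref{eq:fh} with $p(\bu)=\mathrm{Re}\,(u_1+iu_2)^\ell$ and
$\bw=(1,0,\dots,0)$. Write $u_1+iu_2=Re^{i\alpha}$, where $\alpha$ is uniform
and independent of $R\in[0,1]$. Since $\ell$ is odd,
\[
\abs{\lambda_\ell}
=\E[R^\ell]\cdot\abs{\frac1{2\pi}\int_{\pi/2}^{3\pi/2}\cos(\ell\alpha)\,d\alpha}
=\frac{\E[R^\ell]}{\pi\ell}\ge\frac{\E[R^{2k}]}{2\pi k}.
\]
The direction of a standard Gaussian vector is uniform and independent of its
norm. So $\E[R^{2k}]$ is the ratio of the $k$-th moments of $\chi^2$ variables
with $2$ and $d$ degrees of freedom:
\[
\E[R^{2k}]=\frac{2\cdot4\cdots(2k)}{d(d+2)\cdots(d+2k-2)}
=\frac1{a_2a_4\cdots a_{2k}}.
\]
Finally, $a_{2j-1}\ge a_{2j}$ and $a_{2k}\le2$ give
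$D_\ell\ge(a_2a_4\cdots a_{2k})^2/2$, and the second claim follows.
\end{proof}

\begin{proof}[Proof of \thmref{thm:fixed}]
Write $g$ as in \eqref{eq:ridge}. For each odd $\ell\ge2d-1$, let $Q_\ell$ be
an orthonormal basis of
\[
\left\{p\in\Hcal_\ell:\ p(\bw_1)=\dots=p(\bw_N)=0\right\}.
\]
By \lemref{lem:coef}, $\abs{Q_\ell}\ge D_\ell-N\ge D_\ell/2$.

Fix $\bv\in\Sph$, and put $e_{\bv}(\bu)=(f-g)\p{(\bu+\bv)/\sqrt2}$. Each
$g_i((\bu+\bv)/\sqrt2)$ is a bounded Borel function of $\inner{\bw_i,\bu}$, so
by \eqref{eq:fh} it is orthogonal to every $p\in Q_\ell$. Using
\eqref{eq:hemi}, and \eqref{eq:fh} once more, we get
\[
\E_{\bu}\left[e_{\bv}(\bu)\,p(\bu)\right]
=\E_{\bu}\left[\ind{\inner{\bu,\bv}\le0}\,p(\bu)\right]
=\lambda_\ell\,p(\bv)\qquad\text{for all }p\in Q_\ell.
\]
Bessel's inequality now gives
$\E_{\bu}[e_{\bv}(\bu)^2]\ge\sum_\ell\sum_{p\in Q_\ell}\lambda_\ell^2\,p(\bv)^2$.
The sets $Q_\ell$ do not depend on $\bv$, and $\E_{\bv}[p(\bv)^2]=1$. Averaging
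over $\bv$ and applying \lemref{lem:coef}, we conclude that
\[
\E_{\bx\sim\mu}\left[(f(\bx)-g(\bx))^2\right]
\ge\sum_{k\ge d}\frac{\lambda_{2k-1}^2D_{2k-1}}{2}
\ge\frac1{16\pi^2}\sum_{k\ge d}\frac1{k^2}
\ge\frac1{160\,d}.\qedhere
\]
\end{proof}

\end{document}
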